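# Counting period-one unstable attractors in networks of pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the firing patterns of unstable attractors in a network of $N$ all-to-all pulse-coupled oscillators with excitatory coupling $\varepsilon<1$, delay $\tau\le1$, and any strictly concave potential. We consider period-one attractors that meet no threshold condition marginally and have no unstable direction other than the splitting of clusters. They carry at most $[C\min\{N,1/(\varepsilon\tau)\}]^N$ patterns. We construct attractors that attain this bound up to the value of the constant. The construction requires $\varepsilon\tau$ small, $N\tau$ large, $\varepsilon$ bounded away from one, and a nonresonant delay of at most a third of the period of asynchronous firing. At any fixed $\varepsilon<1$ and any fixed delay that short, orbits that are stable to phase perturbations carry at least $(cN)^N$ patterns for large $N$.

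---

A dynamical system that represents information by its attractors can distinguish only as many messages as it has attractors. This number is of particular interest for the *unstable* attractors that Timme, Wolf, and Geisel discovered [1,2] in networks of pulse-coupled oscillators with delay [3,4]. These periodic orbits attract a set of positive volume [5], yet arbitrarily weak signals move the network away from them. Their existence has been proved for four oscillators [6] and, for a logarithmic potential, for every $N\ge3$ [7]. Permuting the oscillators yields exponentially many such orbits [1]. The base of the exponential is set by the number of synchronized clusters. That number is bounded in the rigorous examples, and simulations of delayed networks suggest that it is of order $1/\tau$ [4].

In this Letter we show that, for the period-one attractors specified below and for most short delays, the base is of order $1/(\varepsilon\tau)$. It therefore diverges as the coupling becomes weak. The attractors responsible consist of a pacemaker and a chain of triggered clusters that winds about $1/\varepsilon$ times around the firing cycle. The order cannot be improved, because the delayed feedback from a longer chain destabilizes the timing of its pacemaker. Stable orbits need no pacemaker, and we find that they are factorially many.

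We use the model of Ref. [1]. Each of $N\ge2$ phases obeys $d\phi_i/dt=1$. At $\phi_i=1$ the oscillator fires: it is reset to zero and emits a pulse, which all other oscillators receive a time $\tau$ later. Each pulse raises the potential $V=U(\phi)$ of the receiver by $\hat\varepsilon=\varepsilon/(N-1)$. Simultaneous pulses add, and an oscillator lifted to or beyond $V=1$ fires at once. The function $U$ is $C^2$ on $[0,1]$, with $U'>0$, $U''<0$, $U(0)=0$, and $U(1)=1$. Between pulses,

$$dV/dt=f(V),\qquad f=U'\circ U^{-1},\quad f>0,\quad f'<0. \tag{1}$$

For $\varepsilon<1$, the *asynchronous period* $\Theta$ is the period of an oscillator that receives its total input $\varepsilon$ at a constant rate:

$$\int_0^1\frac{dV}{\Theta f(V)+\varepsilon}=1,\qquad \frac{1-\varepsilon}{f(0)}\le\Theta<1. \tag{2}$$

A state consists of the phases and the pulses in transit. We call it *quiet* if no pulse is in transit. An orbit is an attractor if its basin has positive volume among the states with some given number of pulses in transit.

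On a period-one orbit, every oscillator fires once per period $T\le1$. Oscillators that fire together form a *cluster*, and their pulses form a *volley*. The *firing pattern* is the partition of the labeled oscillators into clusters, together with the cyclic order in which the clusters fire. A cluster is *passive* if it fires on receiving a volley and *active* otherwise (cf. [8]). We call a period-one orbit *regular* if it has two properties:

1. Each passive cluster is lifted from strictly below to strictly above threshold.
2. For perturbations that keep all clusters intact, no multiplier lies outside the unit circle.

The second property allows instability through the splitting of clusters, which is the mechanism of Refs. [1,2]. Let $\mathcal N_{\rm u}$ be the number of firing patterns carried by regular unstable attractors. We prove three statements.

**(A)** *Fix $U$, $\varepsilon_1<1$, and $\delta\in(0,1)$. There is $c>0$ with the following property. Suppose $\varepsilon\le\varepsilon_1$, $0<\tau_0\le\Theta/6$, $\varepsilon\tau_0\le c$, and $N\tau_0\ge1/c$. Then for all $\tau\in[\tau_0,2\tau_0]$ outside a set of measure at most $\delta\tau_0$,*

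$$\mathcal N_{\rm u}\ \ge\ \Big[c\min\Big\{N,\frac1{\varepsilon\tau}\Big\}\Big]^N. \tag{3}$$

*Each attractor constructed attracts an open set of quiet states. The exceptional set does not depend on $N$ once $N\ge1/(\varepsilon\tau_0)$.*

**(B)** *Let $B=\min(-U''/U'^2)$ and $\bar k=[1+1/(B\varepsilon)]/\tau$. For all $N\ge2$, $\varepsilon>0$, and $\tau>0$, a regular orbit has at most one active cluster, and*

$$\mathcal N_{\rm u}\ \le\ \min\big\{N^N,\ N^2[e(1+\bar k)]^N\big\}. \tag{4}$$

**(C)** *Fix $U$, $\varepsilon<1$, and $\tau\le\Theta/3$. There is $c>0$ such that, for all large $N$, at least $(cN)^N$ patterns carry a period-one orbit that erases every small phase perturbation. For each of these patterns, an open set of states with pulses in transit reaches periodic orbits with this pattern and this stability property.*

Under the hypotheses of (A), the first two statements give

$$N^{-1}\ln\mathcal N_{\rm u}=\ln\min\{N,1/(\varepsilon\tau)\}+O(1), \tag{5}$$

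with an error bound depending only on $U$, $\varepsilon_1$, and $\delta$.

To establish (A), we first construct a single attractor with many clusters. Put $\alpha=\tau/\Theta\le1/3$. Let $x_k$ be the fractional part of $k\alpha$, and let $\|\cdot\|$ denote the distance to the nearest integer. Fix $\kappa\in(0,1)$ and suppose that an integer $q$ satisfies

$$\begin{gathered}\|k\alpha\|\ge\kappa/q\quad\text{for }1\le k\le q+1,\\ x_0,\dots,x_q\text{ leave no gap longer than }1/(\kappa q)\text{ on }\mathbb R/\mathbb Z,\end{gathered} \tag{6}$$

as well as

$$1/\gamma\le q\le\gamma N,\qquad \varepsilon J\le\gamma,\qquad\text{where }J=\lfloor(q+1)\alpha\rfloor. \tag{7}$$

Below, $C$ denotes constants depending only on $U$, $\varepsilon_1$, and $\kappa$. The symbol $o(\cdot)$ refers to $\gamma\to0$, uniformly in the other parameters. We show that for small enough $\gamma$ there is a regular unstable attractor with $q$ or $q+1$ clusters, each of size at most $CN/q$.

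In the *nominal schedule*, cluster $k\in\{0,\dots,q-1\}$ fires at the times $n\Theta+k\tau$, $n\in\mathbb Z$. Cluster 0 is the pacemaker. The volley of cluster $k-1$ arrives at position $x_k$ of the cycle. We choose the cluster sizes so that these volleys imitate a constant input.

The points $x_1,\dots,x_q$ divide the circle into arcs, and we place one cut in each arc. The arc containing $0$ is cut at $0$. If $1-\alpha$ lies in a different arc, that arc is cut halfway between $1-\alpha$ and its right end. Every other arc is cut at its midpoint. The cuts enclose each $x_k$ in a cell $[x_k-l_k,x_k+r_k]$, and by (6),

$$\kappa/(2q)\le l_k,\,r_k\le1/(\kappa q). \tag{8}$$

Set aside one oscillator, the *helper*. Round the cuts to multiples of $1/(N-1)$, and assign to cluster $k-1$ a fraction of the remaining oscillators equal to the length of the rounded cell of $x_k$. Every cluster then has between $2$ and $CN/q$ members.

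Let $d(x)$ be the total length of the cells with $x_k\le x$, minus $x$, extended periodically. This sawtooth vanishes at the cuts, has slope $-1$, and jumps from $-l_k$ to $r_k$ at $x_k$. Its integral vanishes over every arc, with at most two exceptions. An oscillator that is reset at position $y$ receives, up to age $s$, the nominal input

$$\varepsilon\,[\,s/\Theta+d(y+s/\Theta)-d_0\,]+O(\varepsilon/N). \tag{9}$$

Here $d_0=d(y)$ if no volley arrives at $y$. If $y=x_k$, we allow any $d_0\in[-l_k,r_k]$. This covers a slightly dispersed volley, part of which arrives after the reset. The error term accounts for rounding, the missing self-interaction, and any bounded number of helper pulses.

To compute the response, we disregard the threshold. Extend $f$ to a $C^1$ function on $\mathbb R$ that is bounded above and below by positive constants, with $f'$ negative, bounded, and uniformly continuous. The resulting potential increases with age, and the oscillator fires when this potential first reaches 1. By Gronwall's inequality, the error term in (9) changes the potential by $O(\varepsilon/N)=o(\varepsilon/q)$, so we omit it.

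Let $V_*$ solve $V_*'=f(V_*)+\varepsilon/\Theta$ with $V_*(0)=0$. By (2), $V_*(\Theta)=1$. The function $Y(s)=V(s)-V_*(s)-\varepsilon d(y+s/\Theta)$ is continuous, starts at $-\varepsilon d_0$, and satisfies $Y'=f(V)-f(V_*)$. Hence $Y=O(\varepsilon/q)$, and

$$Y'=f'(V_*)\,(Y+\varepsilon d)+o(\varepsilon/q).$$

Put $E(s)=\exp\int_s^\Theta f'(V_*)$ and $\vartheta=E(0)$. By (2), $\vartheta\le\vartheta_1<1$ uniformly for $\varepsilon\le\varepsilon_1$. Integrating,

$$Y(\Theta)=-\varepsilon\vartheta d_0-\varepsilon\int_0^\Theta E'(s)\,d(y+s/\Theta)\,ds+o(\varepsilon/q).$$

The integral is $o(1/q)$. Indeed, $E'$ is uniformly continuous, uniformly in $\varepsilon$; $d$ has mean zero on all but two arcs; and those two contribute $O(q^{-2})$. The potentials just before and just after age $\Theta$ are therefore

$$V(\Theta^\pm)=1+\varepsilon\,[\,d(y^\pm)-\vartheta d_0\,]+o(\varepsilon/q). \tag{10}$$

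With $g=(1-\vartheta_1)\kappa/8$, this yields, up to errors $o(\varepsilon/q)$,

$$\begin{aligned}
&V(\Theta)=1 &&\text{if }y=0,\\
&V(\Theta^-)\le1-4g\varepsilon/q,\quad V(\Theta^+)\ge1+4g\varepsilon/q &&\text{if }y=x_k,\ 1\le k\le q,\\
&V(\Theta)\ge1+2g\varepsilon/q &&\text{if }x_k<y\le x_k+r_k-\kappa/(4q).
\end{aligned} \tag{11}$$

Thus the pacemaker fires almost on schedule, every other cluster is triggered with a margin, and an oscillator that lags behind a volley catches up with it.

These relations tolerate errors in timing. Suppose a pulse of size $w$ arrives at age $a$, when the potential is $v$. The potential at a later age $s\le2$ satisfies

$$\frac{\partial V(s)}{\partial a}=[f(v)-f(v+w)]\exp\int_a^s f'(V)\ \in\ [w/C,\;Cw]. \tag{12}$$

Displacing the volleys of one cycle by at most $\Delta$, and the final age by at most $\Delta'$, therefore changes the values in (11) by at most $C(\varepsilon\Delta+\Delta')$.

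We next specify a quiet state from which the network follows this schedule. It is convenient to give the phases just before $t=0$.

- The helper has phase $\tau$.
- The pacemaker has a potential in $(1-\hat\varepsilon,1)$.
- A cluster with $x_k\ge\alpha$ has the phase that it would have after a reset at $\Theta(x_k-1)$ followed by the nominal input.
- A cluster with $0<x_k<\alpha$ has the phase for which its potential equals 1 at time $\Theta x_k$, given the pulses described next.

Every oscillator with phase $\phi\le\tau$ is taken to have fired at time $-\phi$, and no other pulse is in transit. Free evolution produces this state from a quiet state at a time slightly before $-\tau$.

We check which oscillators have pulses in transit. The nominal input during $(-\tau,0)$ is at most $C\varepsilon J/q\le C\gamma/q$: it vanishes if $J=0$, and $\alpha\le2J/q$ if $J\ge1$. The clusters with $x_k>1-\alpha$ thus have phases within $C\gamma/q$ of $\Theta(1-x_k)$, which are below $\tau$ by (6). They supply exactly the nominal volleys of the interval $(0,\tau)$, each early by at most $C\gamma/q$. The pacemaker and the clusters with $\alpha\le x_k<1-\alpha$ have phases above $\tau$. Clusters with $0<x_k<\alpha$ occur only if $J\ge1$, and then $\varepsilon\le\gamma$. Integrating backward gives them phases of at least $1-\tau-C\gamma>\tau$, so the prescription is consistent.

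Now perturb all phases of the quiet state independently by sufficiently small amounts, and let $t=0$ be the arrival time of the helper's pulse. This pulse resets the whole pacemaker at once. Its members receive identical input from then on and remain exactly synchronized. The members of each cluster with $0<x_k<\alpha$ fire within $\zeta$ of $\Theta x_k$, where $\zeta$ can be made as small as we please. We take $\zeta\le\gamma\varepsilon/q$.

Let $t_0=0,t_1,t_2,\dots$ be the firing times of the pacemaker, and put $t_n=n\Theta$ for $n<0$. Let $x_h$ be the point whose cell contains $1-\alpha$. By the choice of cuts, $x_h<1-\alpha\le x_h+r_h-\kappa/(2q)$. We claim that, for a small constant $\rho\le1$ and then sufficiently small $\gamma$, the following hold at all positive times:

- (i) The intervals $T_n=t_{n+1}-t_n$ satisfy $|T_n-\Theta|\le\rho\varepsilon/q$.
- (ii) Each member of cluster $k$ fires once within $\zeta$ of each time $t_n+k\tau$, and at no other time.
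- (iii) The helper fires once per cycle, either during the volley at position $x_h$ or with a lag of at most $\Theta[r_h-\kappa/(4q)]$ behind it.

The proof is by induction over the firings. During its $n$th cycle, the pacemaker receives volleys that originate from $t_{n-J},\dots,t_n$. Their ages differ from the nominal ones by at most $J\rho\varepsilon/q+C\gamma/q\le C\gamma/q$. By (11) and (12), its potential at age $\Theta$ is $1+o(\varepsilon/q)$. By (6), no volley arrives near this age. Since $f$ is bounded below, (i) follows.

For the other oscillators, the indices $n$ involved in one cycle differ from their own by at most $J+2$. Hence $\Delta\le C(\rho+\gamma)/q$ and $\Delta'\le(\rho+2\gamma)\varepsilon/q$. For small $\rho$ and $\gamma$, the order of the volleys is unchanged and the total error in (11) is less than $g\varepsilon/q$. The second line of (11) then gives (ii). It also shows that the helper stays with the volley at $x_h$ once it fires during that volley.

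While the helper lags, it is behind an oscillator reset by that volley, so it cannot fire before the next such volley begins. By the third line of (11), its lag either vanishes or decreases by at least $g\varepsilon/(Cq)$ in each cycle. The only exception is its first cycle, in which it misses an input of at most $C\gamma/q$. This adds at most $C\gamma/q$ to its lag, which is less than the reserve $\Theta\kappa/(4q)$. This proves (iii) and completes the induction.

The helper is therefore captured in finite time. It joins cluster $h$ or, if $h=q$, forms a new cluster at the end of the chain. Moreover, a perfectly simultaneous volley resets all members of the next cluster simultaneously, so exact synchrony spreads down the chain from the pacemaker. Eventually cluster $k$ fires exactly at the times $t_n+k\tau$, and

$$T_n=F(T_{n-1},\dots,T_{n-J}). \tag{13}$$

The estimate for (i) shows that $F$ takes values in the interval of (i) whenever its arguments lie there. By (12), its Lipschitz constant in the maximum norm is at most $C\varepsilon J\le C\gamma\le1/2$. Hence $T_n$ converges geometrically to a unique fixed point. Our open set of quiet states thus converges to a single period-one orbit. The margins in (11) and the contraction of (13) show that this orbit is regular.

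This attractor is unstable, by the mechanism of Ref. [1]. Suppose two members of the pacemaker fire a small time $\xi>0$ apart. As long as the trajectory stays near the orbit, both fire actively and receive the same pulses from all other oscillators. The earlier member receives each of these at an age greater by $\xi$. It receives its partner's pulse at age $\tau+\xi$, whereas the partner receives its pulse at age $\tau-\xi$. By (12), the cycle of the earlier member is shorter by at least $\varepsilon\xi/C$. The separation thus grows by a factor of at least $1+\varepsilon/C$ per period. Every small perturbation that splits the pacemaker, and hence almost every small phase perturbation, leaves a fixed neighborhood of the orbit.

Relabeling the oscillators produces $N!/\prod_k n_k!$ attractors, where the $n_k\le CN/q$ are the cluster sizes. At most $q+1$ of them share a firing pattern. Using $N!\ge(N/e)^N$ and $n_k!\le(CN/q)^{n_k}$, we obtain

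$$\mathcal N_{\rm u}\ge(q/C)^N. \tag{14}$$

To finish the proof of (A), we find $q$ of order $\min\{N,1/(\varepsilon\tau)\}$ satisfying (6) and (7). Take $\kappa=\delta/48$ and fix the corresponding $\gamma$. Put $a=\tau_0/\Theta$, so that $\alpha\in[a,2a]$.

If $\varepsilon>\gamma/4$, the hypotheses make $\alpha$ small, and $q=\lfloor1/\alpha\rfloor-2$ works for every delay. In this case $J=0$, all gaps have length between $\alpha$ and $3\alpha$, and $\|k\alpha\|\ge\alpha$ for $1\le k\le q+1$.

If $\varepsilon\le\gamma/4$, take $q=Q-1$ with $Q=\lfloor\gamma\min\{N,1/(2\varepsilon a)\}\rfloor$. For small $c$, (7) holds and $Q\ge1/a$. We discard as resonant those $\alpha$ for which

$$\|k\alpha\|<1/Q\ \text{ for some }1\le k\le3\kappa Q,\quad\text{or}\quad\|k\alpha\|<3\kappa/Q\ \text{ for some }1\le k\le Q. \tag{15}$$

If $\|k\alpha\|<\eta\le a$, the integer nearest to $k\alpha$ lies between $1$ and $4ka$. Such $\alpha$ therefore fill a subset of $[a,2a]$ of measure at most $8\eta a$. Summing over $k$, we discard a measure of at most $48\kappa a=\delta a$.

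For the remaining $\alpha$, the first condition in (6) is immediate. By Dirichlet's theorem, there is a least $s\le Q$ with $|s\alpha-p|<1/Q$ for some integer $p$. Minimality makes $p$ and $s$ coprime, and nonresonance gives $s>3\kappa Q$. The points $x_0,\dots,x_{s-1}$ lie within $1/Q$ of the $s$ distinct multiples of $1/s$. No gap is then longer than $1/s+2/Q\le1/(\kappa q)$. This verifies (6), and (14) gives (A).

We now turn to the upper bound (B). On a regular orbit with no active cluster, small phase perturbations change no firing time and disappear within one period. It therefore suffices to count regular orbits with $P\ge1$ active clusters. Each passive cluster is triggered by exactly one cluster, and each cluster triggers at most one. The clusters thus form $P$ chains, each headed by an active cluster, and possibly some closed loops.

Consider perturbations that keep the clusters intact and leave the firing times of the loops unchanged. Number the active clusters in their firing order, and let $\xi_a(n)$ be the displacement of the $n$th firing of active cluster $a$. A volley of $m$ pulses arriving at potential $v$ multiplies phase differences by

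$$H'=f(v)/f(v+m\hat\varepsilon)\ge1+Bm\hat\varepsilon,$$

because $B=\min(-f'/f)$. Delaying this volley shortens the receiver's cycle at the rate

$$w=(H'-1)\prod_{\text{later volleys}}H'\ \ge\ Bm\hat\varepsilon. \tag{16}$$

Every volley from a chain inherits the displacement of an earlier firing of its head. The linearized dynamics is therefore

$$\boldsymbol\xi(n+1)=\Lambda\boldsymbol\xi(n)-\sum_{j\ge-1}W_j\,\boldsymbol\xi(n-j). \tag{17}$$

Here $\Lambda$ is diagonal, and $\Lambda_a-1>0$ is the sum of the rates (16) of all volleys received by cluster $a$. The finitely many matrices $W_j$ are nonnegative, and $W_{-1}$ is strictly triangular by causality. Put $W(z)=\sum_jW_jz^{-j}$. Row $a$ of $W(1)$ sums to $\Lambda_a-1$ if there is no loop, and to strictly less otherwise.

We follow the zeros of

$$\chi_s(z)=\det[z-\Lambda+sW(z)]$$

as $s$ increases from 0 to 1. Up to a fixed power of $z$, $\chi_s$ is a monic polynomial of fixed degree, so its zeros move continuously. At $s=0$, exactly $P$ of them lie outside the unit circle. At $s=1$, its nonzero zeros are multipliers of the orbit.

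On and near the unit circle, $\chi_s(z)=0$ means that $sR(z)$ has eigenvalue 1, where $R(z)=(\Lambda-z)^{-1}W(z)$. The maximal absolute row sum satisfies

$$\|R(e^{i\theta})\|_\infty\le\max_a\frac{\Lambda_a-1}{|\Lambda_a-e^{i\theta}|}\le1-\beta\theta^2\qquad(|\theta|\le\pi) \tag{18}$$

for some $\beta>0$. Hence no zero meets the unit circle while $s<1$. Regularity requires all $P$ outer zeros to reach it at $s=1$, and by (18) they can do so only at $z=1$.

A loop would give $\|R(1)\|_\infty<1$, so there is none. The matrix $R(1)$ is then stochastic, with positive off-diagonal entries. Its eigenvalue 1 is simple and continues to an analytic eigenvalue

$$r(e^u)=1+r_1u+r_2u^2+\cdots$$

with real coefficients. Near $(z,s)=(1,1)$, the zeros of $\chi_s$ are those of $r(z)-1/s$, with the same multiplicities. If $r_1\ne0$, there is one such zero, and for $s<1$ it lies outside the circle only if $r_1>0$. If $r_1=0$, then (18) forces $r_2>0$. There are then two zeros, $u\sim\pm\sqrt{(1/s-1)/r_2}$, and only one lies outside. In both cases $P=1$ and $r_1\ge0$.

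The orbit is thus a single chain of, say, $q$ clusters. Its $k$th cluster, of size $n_k$, fires a time $k\tau$ after the pacemaker. The volley of this cluster reaches the pacemaker after $j_k=\lfloor(k+1)\tau/T\rfloor$ complete cycles. Hence $r(z)=\sum_kw_kz^{-j_k}/(\Lambda-z)$, with $w_k$ the rates (16), and $r_1\ge0$ reads

$$\sum_kw_k\,j_k\le1. \tag{19}$$

For $k\ge1$ we have $w_k\ge Bn_k\hat\varepsilon$ and $k<(j_k+1)/\tau$. It follows that

$$\sum_kk\,n_k\le N\bar k. \tag{20}$$

In other words, the mean position of an oscillator in the chain is at most $\bar k$, whatever the size of the network.

The number of ways to assign $N$ nonnegative integer positions subject to (20) is

$$\binom{N+\lfloor N\bar k\rfloor}{N}\le[e(1+\bar k)]^N.$$

Given the positions, the firing order is the cyclic order of the distinct points $k\tau/T$ modulo 1, $0\le k<q$. It changes only when $\tau/T$ crosses a fraction with denominator less than $q\le N$, so at most $N^2$ orders occur. Finally, there are at most $N^N$ firing patterns of any kind. This proves (B).

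The constraint (19) disappears when every chain is closed into a loop, and this leads to (C). Fix $\varepsilon<1$ and $\alpha\le1/3$, and take $\rho$ and $\gamma$ small. The integers $q$ with $\|q\alpha\|<\rho\varepsilon\alpha/2$ have bounded gaps, being return times of a circle rotation. For large $N$, one of them lies in $[\gamma N/2,\gamma N]$. Let $p$ be the integer nearest to $q\alpha$, so that $0<p<q$.

Divide the oscillators into $q$ clusters by rounding the multiples of $N/q$. Let them fire in turn at intervals $\tau/p$, so that the volley of cluster $k$ arrives when cluster $k+p$ (mod $q$) is due. The period $q\tau/p$ differs from $\Theta$ by at most $\rho\varepsilon/q$. Equation (10) applies with equally spaced volleys and $l_k=r_k=1/(2q)$. Together with (12), it shows that every cluster is triggered on time, with a positive margin on both sides. This defines a period-one orbit without active clusters, which therefore erases small phase perturbations.

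Start this orbit between two firings, with $p$ volleys in transit. Slightly adjust the potential of each of the next $p$ clusters to fire, so that its distance from threshold just before its triggering volley is not a multiple of $\hat\varepsilon$. Now perturb all phases and all arrival times independently by sufficiently small amounts. The members of each of these $p$ clusters are still triggered by one and the same pulse. The margins persist, so all later volleys are exactly simultaneous, and successive firing times obey $t_{m+p}=t_m+\tau$.

After finite time, the trajectory is therefore periodic with period $q\tau$. It has the same firing pattern, and all its firings are passive with positive margins. Counting labels as in (14) gives at least $(cN)^N$ patterns and proves (C). As in the three-oscillator networks of Ref. [9], the orbits reached form continuous families, parametrized by the intervals between the volleys in transit.

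Statements (B) and (C) apply at the parameters simulated in Ref. [1], namely $\varepsilon=0.2$, $\tau=0.15$, and $U(\phi)=\frac13\ln[1+(e^3-1)\phi]$. There $B=3$ and $\Theta\approx0.70$, so $\mathcal N_{\rm u}\le N^2\,52^N$, while stable orbits carry at least $(cN)^N$ patterns. The prevalence observed there is a statement about basin volume. In large networks, the comparison by number of period-one patterns favors stable orbits over regular unstable attractors.

Our count has several limits. It does not cover marginal orbits or orbits of higher period. Nor does it cover orbits that are unstable even when their clusters are kept intact. We have not determined the growth rate at resonant delays, or whether the orbits of (C) can be reached from quiet states. Switching among unstable states has been proposed as a means of computation [1,10]. Equation (4) limits the number of patterns available to any such scheme built on regular unstable attractors, but we do not show that the attractors of (A) are connected to one another by switching.

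In summary, we have determined the exponential growth rate of the number of regular unstable firing patterns up to an additive constant, for every strictly concave potential, in the parameter range of (A). The upper and lower bounds come from the same balance: a chain may wind around the cycle until its winding number times the coupling strength is of order one. When $1/(\varepsilon\tau)$ is comparable to $N$, the attractors constructed here carry $N!\,e^{-O(N)}$ patterns, which is within an exponential factor of all possible firing patterns.
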